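# Byzantine Nodes That Read Ahead: Breaking and Repairing Federated AltGDmin for Partly-Decoupled Low Rank Matrix Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what a Byzantine node gains by reading data that the honest nodes have not used yet, and we give two answers. First, one such node can take complete control of Krum-AltGDmin and GM-AltGDmin, for both low rank matrix completion (LRMC) and low rank column-wise sensing (LRCS). On a rank-one instance with an $n\times n$ block at each node, about $n^{3/2}$ samples per node are necessary and sufficient for these algorithms to be secure. Their published near-linear guarantees therefore fail in the stated attack model. Second, for LRCS this cost is avoidable. We give a polynomial-time federated algorithm that recovers an $n\times q$ rank-$r$ matrix to any accuracy from order $(n+q)r+q\log q$ samples, summed over all nodes. It tolerates any fixed fraction below one half of omniscient Byzantine nodes, and it needs neither sample-splitting nor a heterogeneity bound.

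## 1. Introduction

A Byzantine attacker knows the algorithm and all the data, and may send any message. Singh, Abbasi, and Vaswani (2025), cited below as SAV, adopt this model for vertically federated low rank (LR) matrix learning. Their algorithms use alternating gradient descent and minimization (AltGDmin). The center holds a subspace estimate $U$, each node fits its columns to $U$ by least squares (LS), and the center selects one of the resulting gradients using Krum or the geometric median (GM).

The analysis uses sample-splitting, so that $U$ is independent of the next batch of data. But an attacker who knows all the data knows that batch, and it has some influence on $U$. *Can it use this influence to make the honest nodes misbehave, and how many extra samples does such an attacker cost?*

**Related Work.** Chen, Su, and Xu (2017) and Yin et al. (2018) observed that Byzantine nodes create dependence between iterates and data. They handled it by uniform concentration of smooth gradients. That remedy does not apply directly to AltGDmin, whose LS step is an unbounded function of $U$.

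El Mhamdi et al. (2018), Baruch et al. (2019), and Xie et al. (2019) showed that an attacker can hide a bias within the scatter of honest messages. We borrow this idea for the first round of our attack. The bias we hide is negligible in size, and the damage is done later by the honest nodes themselves.

Without attacks, AltGDmin solves LRCS from order $(n+q)r(r+\log(1/\epsilon))$ samples (Nayer & Vaswani, 2023; Vaswani, 2024). Ding, Du, and Fang (2026) give a recent first-order method, also without attacks. Mixed-norm programs have near-linear dependence on $r$, but their guarantees do not give exact recovery (Srinivasa et al., 2019; Lee et al., 2023).

With attacks, SAV require order $nr^2\log(1/\epsilon)$ samples at *every* node, and their error bound has a heterogeneity floor. Toso et al. (2026) remove such floors in representation learning. Their result is local, needs a small Byzantine fraction, and assumes that each batch is independent of the history. An attacker who reads ahead violates that last assumption.

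**Contributions and Novelty.**

1. **An attack and its threshold.** One node can make AltGDmin output a subspace orthogonal to the truth. We determine, up to logarithmic factors, the sample size at which this stops being possible on our instance (Theorem 2.1).
2. **A one-line repair for LRCS.** Capping the norm of the LS solution restores convergence and removes the error floor (Theorem 4.1).
3. **Security without a factor of $L$.** For LRCS on $L$ nodes, it suffices that the nodes *together* hold about as many samples as there are unknowns (Theorem 4.2).

The third result uses a trace-penalized ellipsoid shared by all nodes. This device is due to Charikar, Steinhardt, and Valiant (2017), and the ellipsoids correspond to the mixed norm of Srinivasa et al. (2019). Our additions are a cap on the gain that each node may claim, and a uniform concentration bound that has no logarithmic factors and shrinks with the current error.

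## 2. Federated LRMC and LRCS Under Read-Ahead Attacks

**Problem Setting.** Let $X^*=U^*B^*\in\mathbb R^{n\times q}$, where $U^*$ has $r$ orthonormal columns. We observe $y_k=A_kx_k^*$ for $k\in[q]$.

- In LRMC, $A_k$ is diagonal with i.i.d. Bernoulli($p$) entries.
- In LRCS, $A_k$ is $m\times n$ standard Gaussian, with $m\le n$.

The $A_k$ are independent. Node $\ell\in[L]$ holds the data for a block $X_\ell^*=U^*B_\ell^*$ of $\tilde q=q/L$ columns. At most $L_{byz}$ nodes are Byzantine, and they know $X^*$ and all the data. The center replaces malformed messages by fixed well-formed ones.

**Notation.** We write $P=UU^\top$, $P_\perp^*=I-U^*U^{*\top}$, and $\mathrm{SD}(U,U')=\|(I-UU^\top)U'\|_F$. On $r$-dimensional subspaces, $\mathrm{SD}(U,U')=\|UU^\top-U'U'^\top\|_F/\sqrt2$, so SD is a metric. The entrywise product is $\circ$. Numerical constants $c,C$ may change between uses.

**Definition (Selection rules).** *Krum* returns the input with the smallest sum of squared distances to its $K=L-L_{byz}-2$ nearest other inputs (Blanchard et al., 2017). The *GM rule* returns the input nearest to the exact geometric median. Given a single input, both return it.

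**Assumption 1.** $1\le L_{byz}<0.4L$ and $L\ge 2L_{byz}+3$.

**Assumption 2.** The $r$ singular values of each $B^*_\ell$ lie in $[1/\kappa,1]$, and $\|b_k^*\|\le\beta:=\mu\sqrt{r/\tilde q}$. For LRMC, the rows of $U^*$ also have norm at most $\mu\sqrt{r/n}$.

**Assumption 3.** $\|B_\ell^*-B_{\ell'}^*\|_F\le G_B$ for all $\ell,\ell'$.

These are SAV's assumptions, scaled so that $\sigma^*_{\max}=1$.

### 2.1. Krum-AltGDmin and GM-AltGDmin

**Sample-splitting.** The data are divided into $J\le n$ batches. For LRCS, a batch has $m_0=m/J$ rows of each $A_k$. For LRMC, each observed entry goes to a random batch, so a batch has sampling rate $p_0=p/J$. Each step uses one batch, according to any fixed schedule. Full splitting needs $J\le2T+2$ for $T$ iterations, while $J=1$ means no splitting.

Let $s$ and $s_0$ count the samples per column in total and per batch. Thus $(s,s_0)$ is $(np,np_0)$ for LRMC and $(m,m_0)$ for LRCS.

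**Initialization.** For LRMC, a node computes the top $r$ left singular vectors of its zero-filled block. It clips their rows to norm $\mu\sqrt{r/n}$ and orthonormalizes. The center discards estimates with a row longer than $1.5\mu\sqrt{r/n}$.

For LRCS, a node takes the top $r$ left singular vectors of $[A_k^\top\bar y_k]_k$. Here $\bar y_k$ zeroes those entries of $y_k$ whose square exceeds $9\kappa^2\mu^2$ times the node's mean squared measurement (Vaswani, 2024).

In both cases, the center selects $U_0$ by applying its rule to the projection matrices.

**Iterations.** Given $U$, node $\ell$ computes, over its own columns,
$$b_k=(A_kU)^\dagger y_k,\qquad \nabla_\ell=2\sum_k A_k^\top(A_kUb_k-y_k)b_k^\top .$$
The two formulas may use different batches. For LRMC, the center discards $\nabla_\ell$ unless every row $j$ satisfies
$$\|(U-\eta\nabla_\ell)^j\|\le(1-0.4/\kappa^2)\|U^j\|+1.4\mu\sqrt{r/n}.\tag{1}$$
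It selects a gradient $\nabla$ and sets $U\leftarrow QR(U-\eta\nabla)$.

### 2.2. The $n^{3/2}$ threshold

The *flat instance* has $r=1$, $\tilde q=n$, $u^*=\mathbf 1/\sqrt n$, and $X_\ell^*=u^*u^{*\top}$ for all $\ell$. It satisfies Assumptions 2 and 3 with $\kappa=1$, $\mu=2$, and $G_B=0$.

**Theorem 2.1.** *Fix $L$ and $L_{byz}$ satisfying Assumption 1. Run either algorithm on the flat instance of LRMC or LRCS for $T\ge1$ iterations. Suppose $s_0/\log n\to\infty$ and $s_0\le n/2$. The following hold with probability tending to one as $n\to\infty$.*

*(a) Suppose $s_0s=o(n)$, and let $\eta>0$ be arbitrary. For any unit vector $u^\sharp$ with $\|u^\sharp\|_\infty\le2/\sqrt n$, one Byzantine node can force $U_T=\pm u^\sharp$. In particular, it can force $\mathrm{SD}(U_T,u^*)=1$.*

*(b) Suppose $s_0^2/n\to\infty$. Let $\eta=1/(2p_0)$ for LRMC and $\eta=1/(2m_0)$ for LRCS. Then $\mathrm{SD}(U_T,u^*)\le2^{-T}$ under every attack by $L_{byz}$ nodes.*

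A node holds about $ns$ samples, so for $J=O(\log n)$ the threshold is $n^{3/2}$ up to logarithmic factors.

Take $s=n^{1/3}$, $\epsilon=1/n$, and $T=C\log n$. Then the hypotheses of SAV's Theorems 2.2 and 4.1 hold, and their conclusions fail. Our result does not contradict those theorems for attackers who cannot see future batches.

For LRMC, the attacker needs to know only $u^*$ and the observed positions in one column per node. The attack makes every honest gradient fail (1). Skipping the update when too few gradients pass does not rescue the guarantee: the iterate then stays at $U_0$, whose error is at least $c/\sqrt n$.

## 3. Proof of Theorem 2.1

The attacker proposes a very accurate $U_0$ that is almost invisible to the measurements of one column at each honest node. The LS solution for that column then explodes.

We use three lemmas, proved in Appendices A and B. Asymptotic estimates in this section hold with probability tending to one.

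**Lemma 3.1 (Selection).** *Under Assumption 1, suppose that all honest inputs are present and lie within $\rho$ of a point $z$. Then either rule returns an input within $13\rho$ of $z$.*

**Lemma 3.2 (A central input wins).** *Under Assumption 1, there is $\gamma=\gamma(L)>0$ with the following property. Suppose that, after a common translation and scaling, $\|z_L\|\le\gamma$ and the Gram matrix of $z_1,\dots,z_{L-1}$ is entrywise within $\gamma$ of $I$. Then both rules return $z_L$.*

**Lemma 3.3 (Initialization).** *Let $u_\ell$ be the honestly computed initial estimates in Theorem 2.1. For some deterministic $\rho\asymp s_0^{-1/2}$, the Gram matrix of the matrices $(u_\ell u_\ell^\top-u^*u^{*\top})/(\sqrt2\rho)$ tends to $I$. For LRMC, all $u_\ell$ pass the initial filter.*

**Fact 3.4.** In LRMC, let $S$ be the $n\times n$ zero-one pattern of a batch at a node. For all nodes and batches, every row and column sum of $S$ is $(1+o(1))s_0$, and $\|S-s_0u^*u^{*\top}\|\le C\sqrt{s_0}$.

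The first claim is Chernoff's bound. The second holds for each $S$ with probability at least $1-n^{-3}$ when $s_0\ge\log n$ (Lei & Rinaldo, 2015, Theorem 5.2). A union bound gives the fact.

### 3.1. Proving part (a) for LRMC

Choose one column at each honest node. Let $R$ be the set of rows observed in any chosen column, in any batch. Then $|R|\le2Ls=o(n)$.

Every batch observes at least two rows of each chosen column. Every batch also observes a row outside $R$ in each other column, because this fails for a given column and batch with probability at most $e^{-s_0/2}$.

Put $\tau=n^{-5}\min(1,\eta)$ and $v_j=1+j/n$. Let $u_0$ be the unit vector with entries $\tau v_j$ on $R$ and equal positive entries elsewhere. The latter entries lie in $[1/\sqrt n,2/\sqrt n]$, and
$$\|u_0-u^*\|^2=O(s/n)=o(\rho^2).$$
The attacker submits $u_0$. It passes the initial filter and is selected, by Lemmas 3.2 and 3.3.

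Consider an iteration with $U=u_0$; the case $-u_0$ is symmetric. For a chosen column whose LS batch observes the rows $I\subseteq R$,
$$b=\frac{a}{n\tau},\qquad a=\frac{\sum_{j\in I}v_j}{\sum_{j\in I}v_j^2}\in[1/2,1].$$
In each row $j$ observed by its gradient batch, this column contributes $2a(av_j-1)/(n^2\tau)$. There are at least two such rows, and their values of $av_j$ differ by at least $1/(2n)$. Hence one contribution has magnitude at least $1/(4n^3\tau)$.

Every other column has $|b_k|\le\|y_k\|/\|A_ku_0\|\le1$, so it contributes at most $4$ to that row. Thus some entry of $u_0-\eta\nabla_\ell$ has magnitude at least
$$\tfrac14n^2\max(1,\eta)-4n\eta-1 .$$
This violates (1), so every honest gradient is discarded.

The attacker sends $0$ in iterations $1,\dots,T-1$, and $(U_{T-1}-u^\sharp)/\eta$ in iteration $T$. Each message passes (1) and is the only survivor. ∎

### 3.2. Proving part (a) for LRCS

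Again choose one column at each honest node. The $(L-1)m$ measurement vectors of these columns are almost surely linearly independent. Let $\bar u$ be the projection of $u^*$ onto their orthogonal complement. Then
$$\mathbb E\|\bar u-u^*\|^2=(L-1)s/n=o(\rho^2).$$

For each batch $A$ of each chosen column, put $z=Au^*$. Let $w\perp z$ be a unit vector that depends only on $z$. By linear independence, there is one vector $v$ with $Av=z+\|z\|w$ for all these batches. The attacker submits
$$u_0=(\bar u+\tau v)/\|\bar u+\tau v\| .$$
For small enough $\tau>0$ it is selected, as before.

Write $\tau'=\tau/\|\bar u+\tau v\|$. Since $y=z/\sqrt n$, the LS solution for a chosen column is $b=1/(2\tau'\sqrt n)$, whichever batch is used. Its gradient contribution on a batch $A$ is
$$\frac{1}{2n\tau'}A^\top(\|z\|w-z)=\frac1{2n\tau'}\Big(\sqrt2\|z\|\,g-\|z\|^2u^*\Big).$$
Conditional on all the $z$'s, the vectors $g$ at different nodes are independent $\mathcal N(0,P_\perp^*)$.

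Divide the terms in parentheses by $\sqrt{2m_0n}$. Their Gram matrix across the honest nodes tends to $I$, uniformly over batches, because $\log n\ll m_0\ll n$.

The other columns contribute amounts that stay bounded as $\tau\to0$, since $A_k\bar u\ne0$ almost surely in each of their batches. So for small enough $\tau$, Lemma 3.2 shows that any Byzantine message of norm at most $2/\eta$ is selected whenever $U=\pm u_0$. The attacker sends the same gradients as in Section 3.1. ∎

### 3.3. Proving part (b)

Lemmas 3.1 and 3.3 give $\mathrm{SD}(U_0,u^*)=O(\rho)=o(\sqrt{s_0/n})$. For LRCS, the result follows from the last sentence of Theorem 4.1 below.

For LRMC, consider any unit vector $u=u^*+d$ with $\delta=\|d\|=O(\rho)$. All estimates below follow from Fact 3.4 and are uniform in $u$.

**The LS step.** Since $\delta=o(\sqrt{p_0})$, we have $\|A_ku\|^2=(1+o(1))p_0$. The LS solution is
$$b_k=\frac{1+h_k}{\sqrt n},\qquad h_k=-\frac{\langle A_ku,A_kd\rangle}{\|A_ku\|^2}.$$
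Thus $\|h\|_\infty=o(1)$. The vector of numerators is $n^{-1/2}S^\top d+S^\top(d\circ d)$.

Since $\langle u^*,d\rangle=-\delta^2/2$, the first term has norm at most $n^{-1/2}(s_0\delta^2+C\sqrt{s_0}\,\delta)$. The second has entries in $[0,\delta^2]$ that sum to at most $2s_0\delta^2$, so its norm is at most $\sqrt{2s_0}\,\delta^2$. Therefore
$$\|h\|\le C\sqrt n\,\delta\,\big(\delta+s_0^{-1/2}+\delta/\sqrt{p_0}\big)=o(\sqrt n\,\delta).$$

**The gradient step.** If $S'$ is the pattern of the gradient batch, then
$$(\eta\nabla_\ell)_j=\frac{d_j}{s_0}\sum_kS'_{jk}(1+h_k)^2+e_j,\qquad e=\frac{S'(h+h\circ h)}{s_0\sqrt n}.$$
The coefficient of $d_j$ is $1+o(1)$. Also $\|e\|=o(\delta)$ and $\|e\|_\infty=o(n^{-1/2})$.

So every honest $u-\eta\nabla_\ell$ passes (1) and lies within $o(\delta)$ of $u^*$. By Lemma 3.1, so does the selected update, also after normalization. Hence $\delta$ at least halves in each iteration. ∎

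## 4. Secure Federated LRCS

### 4.1. Capped AltGDmin

Replace the LS step by
$$b_k\in\operatorname*{argmin}_{\|b\|\le2\beta}\|y_k-A_kUb\|.\tag{2}$$

**Theorem 4.1.** *Consider LRCS with either rule, step (2), and $\eta=1/(2m_0)$. Let Assumptions 1–3 hold with $G_B\le c/\kappa^2$, and let $m_0\tilde q\ge C\kappa^8\mu^2(n+\tilde q)r$. With probability at least $1-JL(4e^{-n}+3\tilde qe^{-cm_0/\kappa^8})$, for every attack and every $t$,*
$$\mathrm{SD}(U_t,U^*)\le\tfrac12\quad\Longrightarrow\quad \mathrm{SD}(U_{t+1},U^*)\le(1-0.6/\kappa^2)\,\mathrm{SD}(U_t,U^*).$$
*Without the cap, the same holds with $\frac12$ replaced by $0.05\sqrt{m_0/n}$.*

One may take $J=1$. The honest initial estimates are computed before any attack. With order $(n+\tilde q)r^2$ samples per node, their SD error is a small constant (Vaswani, 2024, Theorem 5.7). Lemma 3.1 then supplies a valid starting point.

### 4.2. Pooling samples through a shared ellipsoid

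In the regime above, as in SAV's, each node has enough data to solve its own problem. The nodes could avoid all feedback by working alone and applying Lemma 3.1 once at the end. The harder case is when they must collaborate.

For $M\succeq0$, define the ellipsoid
$$\mathcal E(M)=\{w:ww^\top\preceq M\}=\{M^{1/2}v:\|v\|\le1\}.$$
The center searches for one small ellipsoid that contains useful corrections for all columns. Enlarging the ellipsoid never hurts any node. So Byzantine nodes can add useless directions to it, but they cannot keep useful ones out.

**Algorithm 1 (Shared-ellipsoid LRCS).** Suppose $L_{byz}\le(\frac12-\zeta)L$ with $\zeta>0$. Set $\theta=(60\kappa)^{-2}$ and $\lambda=\theta\zeta L/(8\beta^2)$. Let $U_0$ be empty, with span $\{0\}$. For $t=0,1,\dots$, put $U=U_t$ and $\delta=2^{-t}\sqrt r$, and do the following.

1. **Nodes.** Compute $B_\ell$ by (2), using all $m$ measurements. Send $B_\ell$ and $G_\ell=[A_k^\top(y_k-A_kUb_k)/m]_k$.
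2. **Center: fit the ellipsoid.** Let $F_\ell(W)=2\langle W,G_\ell\rangle-\|W\|_F^2$. Let $W_\ell(M)$ maximize $F_\ell$ over matrices with all columns in $\mathcal E(M)$. Put
$$\phi_\ell(M)=\min\{F_\ell(W_\ell(M)),\,2\delta^2\}.$$
Find $\hat M\succeq0$ maximizing $\sum_\ell\phi_\ell(M)-\lambda\operatorname{tr}M$ to within $\lambda\beta^2\delta^2$.
3. **Center: form estimates.** Let $V_\ell$ hold the top $r$ left singular vectors of $UB_\ell+W_\ell(\hat M)$.
4. **Center: select.** For each $\ell$, find the smallest SD-ball around $V_\ell$ that contains more than $L/2$ of the estimates. Broadcast as $U_{t+1}$ a $V_\ell$ whose ball is smallest.

Step 2 is a semidefinite program of polynomial size, because $F_\ell$ is a concave quadratic and $ww^\top\preceq M$ is a linear matrix inequality by Schur complements. Step 4 is the median rule of Nemirovski and Yudin; see Hsu and Sabato (2016).

**Theorem 4.2.** *Consider LRCS under Assumption 2, with $L_{byz}\le(\frac12-\zeta)L$. Suppose*
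$$mq\ge C\kappa^6\mu^2\zeta^{-2}(n+q)r .$$
*With probability at least $1-4e^{-n}-2qe^{-cm/\kappa^4}$, for every choice of Byzantine nodes, every attack, and every $t\ge0$, Algorithm 1 satisfies*
$$\mathrm{SD}(U_t,U^*)\le2^{-t}\sqrt r,\qquad \sum_{\ell\ \mathrm{honest}}\|U_tB_\ell-X_\ell^*\|_F^2\le2Lr\,4^{-t}.$$

Rank-$r$ matrices have $r(n+q-r)$ free parameters. So for constant $\kappa,\mu,\zeta$ and $q\log q=O((n+q)r)$, the sample size has the order needed even without attackers. For example, order $n/r$ nodes with order $r$ columns each need only $O(r(r+\log n))$ samples apiece. The price is longer messages when $\tilde q\gg r$, and more computation at the center.

| | Krum-AltGDmin (SAV) | With the cap | Algorithm 1 |
|---|---|---|---|
| Total samples | $Lnr^2\log(1/\epsilon)$, as claimed | $L(n+\tilde q)r^2$ | $(n+q)r$ |
| Secure against read-ahead | No | Yes | Yes |
| Byzantine fraction | $<0.4$ | $<0.4$ | $<1/2$ |
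| Needs small $G_B$ | Yes, with an error floor | Yes, with no floor | No |
| Upload per node and round | $nr$ | $nr$ | $(n+r)\tilde q$ |
| Work at the center | Krum | Krum | Semidefinite program |

Table 1: *LRCS guarantees for constant $\kappa,\mu,\zeta$. Per-column sample conditions are omitted.*

We do not prove an analogue of Theorem 4.2 for LRMC, and we do not treat LR phase retrieval.

## 5. Proofs of Theorems 4.1 and 4.2

Both proofs are deterministic once the next lemma holds. Define $\mathcal T(N)=\operatorname{span}(U^*)+\mathcal E(N)$. For matrices $X,X'$ indexed by the columns of node $\ell$, let
$$\operatorname{Err}_\ell(X,X')=\frac1m\sum_k\langle A_kx_k,A_kx'_k\rangle-\langle X,X'\rangle .$$

**Lemma 5.1 (Uniform concentration).** *Let $0<\theta\le0.01$ and $m\ge Cr/\theta^2$. The following hold with probability at least $1-4e^{-n}-2qe^{-c\theta^2m}$.*

1. *The singular values of every $A_kU^*/\sqrt m$ are within $\theta/8$ of $1$.*
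2. *For every $N\succeq0$ there are numbers $\nu_\ell(N)\ge0$ such that*
$$\sum_\ell\nu_\ell(N)\le\frac{C(n+q)\operatorname{tr}N}{\theta m},\qquad|\operatorname{Err}_\ell(X,X')|\le\theta\big(\|X\|_F^2+\|X'\|_F^2\big)+\nu_\ell(N)$$
*for all $X,X'$ with columns in $\mathcal T(N)$.*

The proof is in Appendix C.

Let $U$ be empty or have $r$ orthonormal columns. Put $\Delta=(I-P)U^*$ and suppose $\|\Delta\|_F\le\delta$. Define $N_U=9\beta^2P_\perp^*PP_\perp^*$. Then $\operatorname{tr}N_U\le9\beta^2\delta^2$, and $\mathcal T(N_U)$ contains every vector of $\operatorname{span}(U)$ with norm at most $3\beta$.

For an honest node using (2), write
$$E_\ell=X_\ell^*-UB_\ell=\Delta B_\ell^*+H_\ell,\qquad H_\ell=PX_\ell^*-UB_\ell .$$
The two summands are orthogonal. The columns of $E_\ell$, $\Delta B^*_\ell$, and $H_\ell$ all lie in $\mathcal T(N_U)$.

**Lemma 5.2 (Bounding the error in $B$).** *For $N\succeq N_U$,*
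$$(1-2\theta)\|H_\ell\|_F^2\le\theta\delta^2+\nu_\ell(N).$$
*In particular, if $\nu_\ell(N)\le\theta\delta^2$, then $\|H_\ell\|_F^2\le3\theta\delta^2$ and $\|E_\ell\|_F^2\le1.03\,\delta^2$.*

*Proof.* The vector $U^\top x_k^*$ is feasible in (2). First-order optimality gives $\langle A_ke_k,A_kh_k\rangle\le0$ for the columns $e_k,h_k$ of $E_\ell,H_\ell$. Therefore
$$\|H_\ell\|_F^2=\langle E_\ell,H_\ell\rangle\le|\operatorname{Err}_\ell(E_\ell,H_\ell)|\le\theta\big(\delta^2+2\|H_\ell\|_F^2\big)+\nu_\ell(N).\qquad∎$$

### 5.1. Proving Theorem 4.1

Apply Lemma 5.1 separately to each node and batch, with $(m_0,\tilde q)$ in place of $(m,q)$ and $\theta=c/\kappa^4$. Let $\delta=\mathrm{SD}(U,U^*)\le1/2$ and $Q=U^\top U^*$.

**Honest gradients.** For any $n\times r$ matrix $\Gamma$ with $\|\Gamma\|_F=\delta$, take $N=N_U+4\beta^2\Gamma\Gamma^\top$. Its trace is at most $13\beta^2\delta^2$, so the sample bound gives $\nu_\ell(N)\le\theta\delta^2$ in every batch. By Lemma 5.2, $B_\ell=QB_\ell^*-U^\top H_\ell$ has norm at most $1.1$.

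The columns of $\Gamma B_\ell$ lie in $\mathcal E(N)$. So, on the gradient batch,
$$|\langle\Gamma,\,-\eta\nabla_\ell-E_\ell B_\ell^\top\rangle|=|\operatorname{Err}_\ell(\Gamma B_\ell,E_\ell)|\le4\theta\delta^2 .$$
Since $\Gamma$ was arbitrary, $-\eta\nabla_\ell$ is within $4\theta\delta$ of $E_\ell B_\ell^\top$. Lemma 5.2 also gives
$$\|E_\ell B_\ell^\top-\Delta B_\ell^*B_\ell^{*\top}Q^\top\|_F\le1.6\|H_\ell\|_F\le3\sqrt\theta\,\delta .$$
Put $\Sigma=B_1^*B_1^{*\top}$. By Assumption 3, every honest $-\eta\nabla_\ell$ is within $(4\sqrt\theta+2G_B)\delta$ of $\Delta\Sigma Q^\top$.

**Contraction.** By Lemma 3.1, the update before QR is
$$\tilde U=U+\Delta\Sigma Q^\top+Z,\qquad\|Z\|_F\le0.1\,\delta/\kappa^2 .$$
Now $P_\perp^*\Delta=-P_\perp^*UQ$, and the eigenvalues of $Q\Sigma Q^\top$ lie in $[0.75/\kappa^2,1]$. Hence $\|P_\perp^*\tilde U\|_F\le(1-0.65/\kappa^2)\delta$. Since $U^\top\Delta=0$, we have $\sigma_{\min}(\tilde U)\ge1-0.05/\kappa^2$. Dividing proves the contraction.

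**Removing the cap.** Each batch satisfies $\|A_k\|\le4\sqrt n$ except with probability $e^{-2n}$. If $\delta\le0.05\sqrt{m_0/n}$, then $U=U^*Q^\top+P_\perp^*U$ gives $\sigma_{\min}(A_kU)\ge0.75\sqrt{m_0}$. Also $\|y_k\|\le1.01\beta\sqrt{m_0}$. So the uncapped LS solution has norm below $2\beta$ and coincides with (2). ∎

### 5.2. Proving Theorem 4.2

Apply Lemma 5.1 once, to all $q$ columns. We show by induction that $\|\Delta\|_F\le\delta$. This holds at $t=0$, where $\Delta=U^*$. Assume it holds in round $t$.

**The ellipsoid is small.** The objective in Step 2 vanishes at $M=0$, and $\phi_\ell\le2\delta^2$ for every node. Thus $\lambda\operatorname{tr}\hat M\le2L\delta^2+\lambda\beta^2\delta^2$. For $N=\hat M+N_U$ we get
$$\operatorname{tr}N\le\frac{17\beta^2\delta^2}{\theta\zeta},\qquad\sum_\ell\nu_\ell(N)\le\frac{C\mu^2(n+q)r}{\theta^2\zeta\,mq}\,L\delta^2\le\frac{\theta\zeta L\delta^2}{4}.\tag{3}$$

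**Adding the correct ellipsoid gains little.** Let $M^*=\beta^2\Delta\Delta^\top$ and $I_\ell=\phi_\ell(\hat M+M^*)-\phi_\ell(\hat M)$. The function $\phi_\ell$ is nondecreasing whatever node $\ell$ sent. So $I_\ell\ge0$ for *all* nodes, including Byzantine ones. Near-optimality of $\hat M$ gives
$$\sum_\ell I_\ell\le\lambda\operatorname{tr}M^*+\lambda\beta^2\delta^2\le\theta\zeta L\delta^2/4.\tag{4}$$

Call a node *good* if it is honest, $\nu_\ell(N)\le\theta\delta^2$, and $I_\ell\le\theta\delta^2$. By (3) and (4), at least $(\frac12+\frac\zeta2)L$ nodes are good.

**Good nodes are accurate.** Fix a good node. Put $\hat W=W_\ell(\hat M)$ and $D=\|\hat W-E_\ell\|_F$. For any $W$,
$$F_\ell(W)=\|E_\ell\|_F^2-\|W-E_\ell\|_F^2+2\operatorname{Err}_\ell(W,E_\ell).$$
Apply Lemmas 5.1 and 5.2, together with $\|\hat W\|_F^2\le2D^2+2\|E_\ell\|_F^2$. This gives
$$F_\ell(\hat W)\le\|E_\ell\|_F^2-(1-4\theta)D^2+10\theta\delta^2,\qquad F_\ell(\Delta B_\ell^*)\ge\|E_\ell\|_F^2-10\theta\delta^2 .$$
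The columns of $\Delta B_\ell^*$ lie in $\mathcal E(M^*)$, and the last lower bound is below the cap $2\delta^2$. So it is also a lower bound on $\phi_\ell(\hat M+M^*)$. Hence
$$\theta\delta^2\ge I_\ell\ge(1-4\theta)D^2-20\theta\delta^2,$$
and $D\le5\sqrt\theta\,\delta=\delta/(12\kappa)$.

The matrix $UB_\ell+\hat W$ is at distance $D$ from the rank-$r$ matrix $X_\ell^*$. Optimality of the truncated SVD gives $\|(I-V_\ell V_\ell^\top)X_\ell^*\|_F\le2D$. Therefore $\mathrm{SD}(V_\ell,U^*)\le2\kappa D\le\delta/6$.

**Selection.** The good nodes form a majority, so the smallest ball in Step 4 has radius at most $\delta/3$. That ball contains a good estimate. Thus $\mathrm{SD}(U_{t+1},U^*)\le\delta/2$, which completes the induction.

Finally, sum Lemma 5.2 over all honest nodes and use (3). This gives $\sum\|H_\ell\|_F^2\le L\delta^2$, and so $\sum\|E_\ell\|_F^2\le2L\delta^2$. ∎

## A. Proofs of Lemmas 3.1 and 3.2

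*Proof of Lemma 3.1.* The argument is standard, and we include it to fix the constant.

An honest input has Krum score at most $4K\rho^2$. The winner has at least $K-L_{byz}\ge\max(1,0.2L-2)\ge L/15$ honest neighbors. One of them is therefore within $\sqrt{60}\,\rho$ of it, so the winner is within $9\rho$ of $z$.

For the GM rule, suppose there are $h$ honest inputs and $f<2h/3$ others. Let $D$ be the distance from the geometric median to $z$. Comparing the sums of distances from these two points gives $h(D-2\rho)-fD\le0$, so $D\le6\rho$. The nearest input is within $7\rho$ of the median. ∎

*Proof of Lemma 3.2.* Assumption 1 implies $L\ge5$ and $K\ge2$. First take $\gamma=0$.

The Krum score of $z_L=0$ is $K$, while every other score is $2K-1>K$.

The inputs are not collinear, so the geometric median is unique. By symmetry it equals $a\sum_{\ell<L}z_\ell$, with $0\le a\le1/(L-1)$. Its squared distance to any other input exceeds that to $z_L$ by $1-2a>0$.

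Both comparisons are strict. After an isometry, the inputs lie in $\mathbb R^L$. Krum scores are continuous in the inputs, and so is the geometric median wherever it is unique. By compactness, both comparisons persist for small $\gamma$. ∎

## B. Proof of Initialization Lemma 3.3

**A perturbation formula.** Let $v$ be a unit vector and $\|Z\|=\xi\to0$. With a suitable sign, the top left singular vector of $u^*v^\top+Z$ is
$$u=u^*+P_\perp^*Zv+O(\xi^2).\tag{5}$$
Indeed, $u$ is the top eigenvector of $u^*u^{*\top}+E$, where $E=u^*v^\top Z^\top+Zvu^{*\top}+ZZ^\top$. Its eigenvalue is $1+O(\xi)$, so $P_\perp^*u=(1+O(\xi))P_\perp^*Eu$. This first gives $u=u^*+O(\xi)$, and substituting back gives (5).

**LRMC.** The zero-filled block is proportional to $S/s_0=u^*u^{*\top}+Z$, with $\|Z\|=O(s_0^{-1/2})$ by Fact 3.4. Set $\rho^2=(1-p_0)/s_0$ and $w_\ell=Zu^*$.

The entries of all the $w_\ell$ are independent and centered, with variance $\rho^2/n$ and fourth moment $O(\rho^4/n^2)$. By Chebyshev's inequality, the Gram matrix of the $w_\ell/\rho$ tends to $I$, and $\langle u^*,w_\ell\rangle=o(\rho)$. So the singular vector is $u^*+w_\ell+o(\rho)$.

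By Fact 3.4, $\|w_\ell\|_\infty=o(n^{-1/2})$, so clipping at $2/\sqrt n$ leaves $u^*+w_\ell$ unchanged. Clipping is nonexpansive, and normalization moves the result by $o(\rho)$. Hence $u_\ell=u^*+w_\ell+o(\rho)$. Its entries are at most $(2+o(1))/\sqrt n$ in magnitude, so it passes the filter.

**LRCS.** Let $z_k=A_ku^*$, let $\bar z_k$ be its truncation, and put $a_k=\|\bar z_k\|^2/m_0$. The truncation level for the squared entries of $z_k$ tends to $36$. Hoeffding's inequality and monotonicity in that level give $\max_k|a_k-\bar a|\to0$. Here $\bar a=\mathbb E[g^2\mathbf 1\{g^2\le36\}]$ for a standard normal $g$.

The node's matrix is proportional to
$$u^*a^\top+W\operatorname{diag}\big(\sqrt{a_k/m_0}\big).$$
Conditional on all the $y_k$, the columns of $W$ are independent $\mathcal N(0,P_\perp^*)$. Divide by $\|a\|$ and apply (5) with $v=a/\|a\|$. Since $\|W\|=O(\sqrt n)$, we have $\xi=O(m_0^{-1/2})$.

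Set $\rho^2=1/(\bar am_0)$. The vectors $w_\ell=Zv$ are conditionally independent Gaussians with covariance $(1+o(1))\rho^2P_\perp^*/n$. So again $u_\ell=u^*+w_\ell+o(\rho)$, and the Gram matrix of the $w_\ell/\rho$ tends to $I$.

In both cases, $u_\ell u_\ell^\top-u^*u^{*\top}=u^*w_\ell^\top+w_\ell u^{*\top}+o(\rho)$ in Frobenius norm, which proves the lemma. ∎

## C. Proof of Uniform Concentration Lemma 5.1

We use two published results (Liaw et al., 2017; Vershynin, 2018, Sections 8.6 and 9.1).

* **(F1)** For a standard Gaussian matrix $A$ with $m$ rows, the process $Z_x=\|Ax\|-\sqrt m\|x\|$ satisfies $\|Z_x-Z_{x'}\|_{\psi_2}\le C\|x-x'\|$.
* **(F2)** Suppose a process on a bounded Euclidean set $\mathcal V\ni0$ satisfies $Z_0=0$ and $\|Z_v-Z_{v'}\|_{\psi_2}\le\|v-v'\|$. Then, with probability at least $1-2e^{-u^2}$,
$$\sup_{\mathcal V}|Z_v|\le C\Big(\mathbb E\sup_{\mathcal V}\langle g,v\rangle+u\sup_{\mathcal V}\|v\|\Big),$$
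where $g$ is standard Gaussian.

**Lemma C.1.** *Let $A_1,\dots,A_q$ be independent $m\times n$ standard Gaussian matrices, for any $m\ge1$. Put*
$$d_k(N)=\sup_{x\in\mathcal E(N)}\big|\|A_kx\|-\sqrt m\|x\|\big| .$$
*With probability at least $1-2e^{-n}$, every $N\succeq0$ satisfies $\sum_kd_k(N)^2\le C(n+q)\operatorname{tr}N$.*

*Proof.* By scaling, it suffices to bound the sum by $C(n+q)$ when $\operatorname{tr}N\le1$. Let $\xi_k(x)=\|A_kx\|-\mathbb E\|A_kx\|$ and $d_k^\pm(N)=\sup_{\mathcal E(N)}(\pm\xi_k)\ge0$. Since $|\mathbb E\|A_kx\|-\sqrt m\|x\||\le\|x\|$, we have $d_k\le d_k^++d_k^-+1$.

Fix a nonnegative unit vector $\omega\in\mathbb R^q$. Let $\mathcal V$ consist of the matrices $[\omega_kx_k]_k$ in which all $x_k$ lie in one common $\mathcal E(N)$ with $\operatorname{tr}N\le1$. This set has Frobenius radius at most $1$. For a standard Gaussian $n\times q$ matrix $G$,
$$\sup_{V\in\mathcal V}\langle G,V\rangle=\sup_N\sum_k\omega_k\|N^{1/2}g_k\|\le\sup_N\|N^{1/2}G\|_F\le\|G\|,$$
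and $\mathbb E\|G\|\le\sqrt n+\sqrt q$.

By (F1), centering, and independence, the process $Z_V=\sum_k\xi_k(v_k)$ has increments of $\psi_2$-norm at most $C\|V-V'\|_F$. Apply (F2) with $u^2=n+2q$. For a given $N$, each $x_k$ can be optimized separately. So, except with probability $2e^{-n-2q}$,
$$\sup_N\,\langle\omega,d^\pm(N)\rangle\le C\sqrt{n+q}.$$
Take a union bound over a $\frac12$-net of the nonnegative unit vectors, of size at most $5^q$. Since the vectors $d^\pm(N)$ are nonnegative, $\|d^\pm(N)\|\le2C\sqrt{n+q}$ for all such $N$. ∎

*Proof of Lemma 5.1.* Item 1 is the standard bound on the singular values of an $m\times r$ Gaussian matrix, with a union bound over $k$.

For item 2, let $O_k$ be an orthonormal basis of the range of $A_kU^*$, chosen as a function of $A_kU^*$. It is independent of $A_kP_\perp^*$. So on $\operatorname{span}(U^*)^\perp$, the maps $O_k^\top A_k$ are independent standard Gaussian matrices with $r$ rows. Extend them to $\mathbb R^n$ by independent Gaussians. Apply Lemma C.1 to the $A_k$ and to these maps, and call the deviations $d_k$ and $\tilde d_k$.

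Given $N$, evaluate both deviations at $N'=P_\perp^*NP_\perp^*$, whose trace is at most $\operatorname{tr}N$. Any $x\in\mathcal T(N)$ is an orthogonal sum $u+v$, with $u\in\operatorname{span}(U^*)$ and $v\in\mathcal E(N')$. Write $f_k(x)=\|A_kx\|^2/m-\|x\|^2$. Then
$$|f_k(u)|\le\frac\theta3\|u\|^2,\qquad |f_k(v)|\le\frac{2\|v\|d_k}{\sqrt m}+\frac{d_k^2}{m},$$
$$\frac2m|\langle A_ku,A_kv\rangle|\le\frac2m\|A_ku\|\,\|O_k^\top A_kv\|\le\frac{4\|u\|\,(\sqrt r\|v\|+\tilde d_k)}{\sqrt m}.$$
Add these bounds. Using $m\ge Cr/\theta^2$ and the AM–GM inequality, we get
$$|f_k(x)|\le\theta\|x\|^2+\frac{C(d_k^2+\tilde d_k^2)}{\theta m}.$$
The set $\mathcal T(N)$ is convex and symmetric, and
$$\frac1m\langle A_kx,A_kx'\rangle-\langle x,x'\rangle=f_k\Big(\frac{x+x'}2\Big)-f_k\Big(\frac{x-x'}2\Big).$$
Summing over the columns of node $\ell$ gives the bound on $\operatorname{Err}_\ell$, with $\nu_\ell(N)=2C\sum_k(d_k^2+\tilde d_k^2)/(\theta m)$. Lemma C.1 then bounds $\sum_\ell\nu_\ell(N)$. ∎
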